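# Does Inference Cost Stop Coalitions? The Asymptotic Fingerprint Load Changes at Two and at Three Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

A host holding several fingerprinted copies of a model can compare their outputs and suppress the fingerprints. It has been argued that the cost of running all the copies keeps such coalitions small. We ask what happens when the host holds $K$ of the $N$ copies but runs only $r$ of them on an average ordinary query. We assume that the copies are used as black boxes, agree on ordinary queries, and recall their fingerprints exactly. For fixed error probability, $K\to\infty$ and $\ln N\ge K$, we determine how many fingerprints each copy must carry so that one colluder can be traced. For fixed $r<2$, a number independent of $K$ and $N$ suffices. For fixed $2\le r<3$, the optimum is

$$(1+o(1))\,\frac{e}{2(3-r)}\cdot\frac{K^2\ln N}{\ln K}.$$

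For $r\ge3$ it is $\Theta(K^2\ln N)$, as for a host with unlimited computation. Two forward passes thus bring a coalition within a logarithmic factor of its full strength, and three are needed to remove that factor.

## 1. Introduction and Motivation - Why Count Forward Passes?

### 1.1. Coalitions and Their Cost

In OML 1.0 (OML, Appendix B; see also Cheng et al., 2024), a platform distributes copies of a model that have memorized secret (key, response) pairs. It identifies the copy behind a service by submitting keys. Appendix B.2 of that paper considers a host with $K$ copies that answers by unanimity or by majority. These attacks multiply the inference cost by at least $K/2$, which is the reason given for treating $K$ as small. Nasery et al. (2025) make the same argument.

However, a host need not run every copy it holds. We therefore separate the resources of the two sides.

* **Overhead.** The host pays for the average number $r$ of forward passes per ordinary query.
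* **Load.** The platform pays for the largest number of fingerprints in any one copy, since fingerprints degrade utility.

*How much load is needed against a host that has many copies but little overhead?*

### 1.2. Fingerprinting Landscape

**Classical codes.** With unlimited overhead, our setting is an online form of the marking assumption of Boneh & Shaw (1998). Tardos (2008) constructed codes with $O(K^2\ln(N/\delta))$ fingerprints in total and error $\delta$. He also proved a matching lower bound for small false-accusation probability. The leading constant is studied by Amiri & Tardos (2009) and Huang & Moulin (2012). These results count all fingerprints and let the coalition read every copy for free.

**Model fingerprints.** The worst-case guarantees of OML (Proposition B.2) and Nasery et al. (2025, Proposition 5.3) need a number of fingerprints at least exponential in $K$. Tardos codes have been applied to neural networks by Rodríguez-Lois & Pérez-González (2023) and Rodríguez-Lois et al. (2026). We know of no earlier bound that depends on the host's overhead.

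**Borrowed ideas.** Our lower bound follows Tardos in using a smooth attack and a Rényi divergence to measure the effect of removing one colluder. The additional work is to implement the attack cheaply, charge the divergence to the load, and obtain the exact constant. Our tracer conditions on a guess about the other colluders, as joint decoders do (Moulin, 2008; Amiri & Tardos, 2009). Grouping users into classes appears, for a different purpose, in Anthapadmanabhan & Barg (2009).

### 1.3. New Result: Three Regimes

Let $W=W(N,K,r,\delta)$ be the least load that traces one colluder with error at most $\delta$, in the model of Section 2.

**Theorem 1.1.** *Fix $\delta\in(0,1)$, and let $K\to\infty$ with $\ln N\ge K$.*

1. *If $1\le r<2$, then $W\le 22\lceil \ln(2/\delta)/(2-r)\rceil$.*
2. *If $r\in[2,3)$ is fixed, then*
$$W=(1+o(1))\,\frac{e}{2(3-r)}\cdot\frac{K^2\ln N}{\ln K}.$$
3. *Uniformly over $r\ge 2$,*
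$$W=\Theta\!\left(\frac{K^2\ln N}{1+\max\{3-r,0\}\ln K}\right).$$

The thresholds have a simple source. A host that runs one copy sometimes reveals a fingerprint held by a single colluder, and such a fingerprint can name its holder. A host that runs two copies sometimes reveals a fingerprint held by exactly two colluders. We make each such event worth $\ln K$ nats of evidence. A host that runs three copies avoids both events.

## 2. Fingerprinting under an Inference Budget

### 2.1. Threat Model

**Schemes.** A scheme draws secret sets $S_1,\dots,S_m\subseteq[N]$ and embeds fingerprint $t$ in the copies of $S_t$. The keys are distinct. The scheme has *load* at most $w$ if no copy ever lies in more than $w$ sets. The tracer knows the scheme's randomness and submits each key once, possibly in an adaptive order. It observes $Y_t=1$ if the fingerprint response is returned, and $Y_t=0$ otherwise, including on a refusal. We call round $t$ *positive* if $Y_t=1$. Finally the tracer names one copy.

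**Hosts.** The host knows the scheme but not its randomness. It holds a nonempty set $C\subseteq[N]$ of at most $K$ copies, the *colluders*. In each round it chooses a nonempty *probe set* $P_t\subseteq C$, using its coins and what it saw in earlier rounds.

* If $P_t\subseteq S_t$, then $Y_t=1$.
* If $P_t\cap S_t=\emptyset$, then $Y_t=0$.
* Otherwise the probed copies disagree. The host learns $S_t\cap C$ and chooses $Y_t$ freely.

The host sees $Y_t$ in every case. It has *overhead* at most $r$ if, almost surely,

$$\sum_{t=1}^m \mathbb E\big[\,|P_t|\ \big|\ \text{the host's history before round } t\,\big]\le rm .$$

We define $W(N,K,r,\delta)$ as the least load of a scheme that names a member of $C$ with probability at least $1-\delta$ against every such host.

**Interpretation.** Keys look like ordinary queries, and all copies agree on ordinary queries. The probe set is the set of copies the host runs if it never sees a disagreement. In that case it has to return the common output, or it would also corrupt its ordinary service. Keys are a negligible share of the traffic, so passes made after a disagreement are not charged.

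### 2.2. Tools

We use Chernoff bounds in their usual martingale form. Let $Z$ be a sum of adapted indicators.

* If the conditional means sum to at most $\mu$, then $\Pr(Z\ge k)\le(e\mu/k)^k$.
* If they sum to at least $\mu$, then $\Pr(Z=0)\le e^{-\mu}$ and $\Pr(Z\le(1-\epsilon)\mu)\le e^{-\epsilon^2\mu/2}$.

We also use two published results.

**Freedman (1975).** Suppose a martingale has increments at most $b$ in absolute value and conditional variances summing to at most $V$. Then it rises by $y$ or more with probability at most $\exp(-y^2/(2V+2by/3))$.

**Tardos (2008).** For $K\ge4$ there is a scheme with $100K^2\lceil\ln(1/\epsilon)\rceil$ fingerprints that outputs a set of accused copies, with the following guarantee under the marking assumption. Each innocent copy is accused with probability at most $\epsilon$, and some colluder is accused except with probability $\epsilon^{K/4}$.

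Taking $\epsilon=\delta/(N+1)$ gives, for every $r$,

$$W=O(K^2\ln(N/\delta)).\tag{1}$$

Throughout, $\ell=\ln K$.

## 3. Below Two Passes - Private Fingerprints Suffice

**Proposition 3.1.** *If $1\le r<2$ and $N\ge2K$, then $W\le22\lceil\ln(2/\delta)/(2-r)\rceil$.*

The scheme gives every copy its own fingerprints. The only difficulty is that an adaptive host might discover that one of its copies has no unused keys left.

*Proof of Proposition 3.1.* Put $v=\lceil\ln(2/\delta)/(2-r)\rceil$, $k=11v$ and $m=Nv$. Draw $J_1,\dots,J_m$ independently and uniformly from $[N]$. Set $S_t=\{J_t\}$, unless $J_t$ already has $2k$ fingerprints, in which case $S_t=\emptyset$. The tracer submits the keys in order and names $J_t$ for any positive round $t$. This copy is always a colluder.

First consider the experiment without the cap, and call round $t$ a *hit* if $J_t\in P_t$. We have $\mathbf 1\{|P_t|=1\}\ge2-|P_t|$, so the conditional probabilities of the events $P_t=\{J_t\}$ sum to at least $(2-r)v$. Each such event forces a positive round. Hence some round is positive except with probability $\delta/2$.

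The conditional probabilities of a hit sum to at most $2v$. So there are fewer than $k$ hits, except with probability $(2e/11)^k\le2^{-k}$.

Condition on the host's coins, on which rounds are hits, and on $J_t$ in those rounds. This determines all the probe sets. The remaining $J_t$ are independent and uniform on $[N]\setminus P_t$, so each equals a given copy with probability at most $2/N$. That copy is therefore drawn $k$ or more times outside the hits with probability at most $2^{-k}$.

Thus every copy that is ever hit is drawn fewer than $2k$ times in total, except with probability $(k+1)2^{-k}\le e^{-v}\le\delta/2$. On this event the cap changes no hit, and in all other rounds the host sees only $Y_t=0$. By induction on $t$, the capped and uncapped experiments produce the same answers. ∎

## 4. From Two Passes On - A Cheap Coalition Attack

### 4.1. The Attack

Let $K\ge6$ and $a\in[0,1]$. On each query, independently, the host does the following.

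1. Put the $K$ copies in a uniformly random order.
2. Probe the first two with probability $a$, and the first three otherwise.
3. If they disagree, return the majority output of the next three copies.

The overhead is $3-a$. The attack never refuses, never runs more than six copies, and does not need to know which output is the fingerprint response.

**Proposition 4.1.** *There are absolute constants $c_1,c_2>0$ such that the following hold.*

1. *For $r\ge3$, $N\ge K\ge6$ and $\delta\in(0,1)$,*
$$W\ge c_1K^2\ln\frac{(1-\delta)^2(N-K+1)}{4K^2}.$$
2. *Fix $\delta\in(0,1)$, and let $K\to\infty$ with $\ln N\ge\ln^8K$. Uniformly over $2\le r\le3$,*
$$W\ge(1-o(1))\,\frac{K^2\ln N}{(2/e)(3-r)\ln K+c_2}.$$

To see where the constant comes from, consider one colluder. About a $1/e$ fraction of its fingerprints, at most, is shared with exactly one other colluder in a way that carries much information. Each of these is revealed with probability about $2a/K^2$ and then gives at most about $\ln K$ nats. Naming the colluder requires $\ln N$ nats.

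### 4.2. The Influence of One Colluder

Let $f(z)$ be the probability of a positive answer when exactly $z$ colluders hold the fingerprint. A positive answer needs at least $|P_t|$ holders among the copies that are run. After a disagreement it needs at least three. Exchanging holders and non-holders flips the answer. Hence

$$f(0)=f(1)=0,\qquad f(2)=\gamma:=\frac{2a}{K(K-1)},\qquad f(K-z)=1-f(z).$$

Let $\tilde f(2)=f(2)+K^{-3}$, and let $\tilde f(z)=f(z)$ for $z\ge3$.

**Lemma 4.2.** *For $2\le z\le K-1$, the $\chi^2$ divergence of $\mathrm{Ber}(f(z+1))$ from $\mathrm{Ber}(\tilde f(z))$ is $O(K^{-2})$, uniformly in $a$ and $z$.*

*Proof.* For $z=K-1$ the divergence is $0$, and for $z=K-2$ it is $\gamma/(1-\gamma)$. Now let $2\le z\le K-3$, and put $\varphi(z)=az/K^2+z^2/K^3$.

Adding one holder to $z$ holders can change the answer only if the new holder and at least $|P_t|-1$ old holders are among the first six copies. So

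$$|f(z+1)-f(z)|\le\frac6K\left(\frac{5az}{K-1}+\frac{10z(z-1)}{(K-1)(K-2)}\right)=O(\varphi(z)).$$

By symmetry the same difference is $O(\varphi(K-z))$. Since $K^{-3}\le\varphi(2)\le\varphi(K-2)$, both bounds also hold for $\Delta=|f(z+1)-\tilde f(z)|$.

Looking only at the first two or three copies gives

$$f(z)\ge \max\left\{\frac{az(z-1)}{K(K-1)},\ \frac{z(z-1)(z-2)}{K(K-1)(K-2)}\right\}.$$

Hence $\tilde f(z)=\Omega(z\varphi(z))$. Also $1-\tilde f(z)=\Omega((K-z)\varphi(K-z))$, by symmetry for $z\ge3$ and because $1-\tilde f(2)\ge1/2$. The divergence is therefore

$$\frac{\Delta^2}{\tilde f(z)}+\frac{\Delta^2}{1-\tilde f(z)}=O\!\left(\frac{\varphi(z)}z+\frac{\varphi(K-z)}{K-z}\right)=O(K^{-2}).\qquad∎$$

For $0<s\le1$, define $R_s(\mu,\nu)=\sum_y\mu(y)^{1+s}\nu(y)^{-s}$. This quantity is multiplicative over independent coordinates. By Jensen's inequality, $R_s\le(1+\chi^2)^s$.

Fix sets $S_t$ of load at most $w$, a set $C'$ of $K-1$ copies, and a copy $i\notin C'$. Put $z_t=|S_t\cap C'|$. Let $\mu$ be the law of $Y=(Y_t)_t$ when $C'\cup\{i\}$ runs the attack.

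Let $\lambda\ge1$ be an integer, and let $H\subseteq C'$ have size at most $\lambda$. Define a reference law $\nu_H$ under which the $Y_t$ are independent with means $f(z_t)+q_t$, where

$$q_t=\begin{cases}1/(\lambda K^2)&\text{if } z_t=1\text{ and }S_t\cap H\neq\emptyset,\\ K^{-3}&\text{in all other rounds with }z_t\in\{1,2\},\\0&\text{otherwise.}\end{cases}$$

For a given $H$, this law does not depend on $i$. It is used only in the analysis and need not be a legal attack. Let

$$U_H=\#\{t:\ i\in S_t,\ z_t=1,\ S_t\cap H=\emptyset\}.$$

**Lemma 4.3.** *With an absolute implied constant,*

$$\ln R_s(\mu,\nu_H)\le\gamma U_H\big((3K)^s-1\big)+\gamma w\big((3\lambda)^s-1\big)+O(sw/K^2).$$

*Proof.* At most $Kw$ sets meet $C'$, and at most $\lambda w$ sets meet $H$. So $\sum_tq_t\le2w/K^2$. We bound the contribution of each round to $\ln R_s$.

* If $i\notin S_t$, the likelihood ratio is at most $1+2q_t$. The contribution is at most $2sq_t$.
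* If $i\in S_t$ and $z_t=0$, both laws give $Y_t=0$. The contribution is $0$.
* If $i\in S_t$ and $z_t\ge2$, the contribution is $O(s/K^2)$ by Lemma 4.2.
* If $i\in S_t$ and $z_t=1$, the round's factor in $R_s$ is at most
$$\gamma(\gamma/q_t)^s+(1-\gamma)(1+2q_t)^s\le1+\gamma\big((\gamma/q_t)^s-1\big)+2sq_t.$$

In the last case, $\gamma/q_t\le3K$ in the rounds counted by $U_H$, and $\gamma/q_t\le3\lambda$ in the others. At most $w$ rounds have $i\in S_t$. Summing proves the lemma. ∎

### 4.3. The Factor $1/e$

The tracer may name whichever colluder is most exposed. We therefore need a bound on $U_H$ that fails with probability $o(1/K)$. The set $H$ removes the few colluders that could cause large fluctuations.

**Lemma 4.4.** *Let $K\to\infty$, $\ln N\ge\ell^8$ and $\lambda=\lceil\ell^6\rceil$. Fix sets of load at most $w$ and a copy $i$. Let $C'$ be a uniformly random $(K-1)$-subset of the other copies. With probability $1-o(1/K)$, some $H\subseteq C'$ with $|H|\le\lambda$ satisfies $U_H\le(1/e+o(1))w$. The error terms are uniform in the sets and in $i$.*

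*Proof.* We may draw the members $j_1,\dots,j_{K-1}$ of $C'$ independently, since a repetition has probability at most $K^2/(N-1)=o(1/K)$. Let $p_t$ be the fraction of $[N]\setminus\{i\}$ that lies in $S_t$. Put

$$A=\{t:\ i\in S_t,\ p_t\le4\ell/K\}.$$

If $p_t>4\ell/K$, then $\Pr(z_t=1)\le K(1-p_t)^{K-2}=O(K^{-3})$. By Markov's inequality, rounds outside $A$ contribute at most $w/\ell$ to $U_H$, except with probability $O(\ell K^{-3})$.

For a copy $j\ne i$, let $A_j=\{t\in A:j\in S_t\}$. The average of $|A_j|$ is at most $4\ell w/K$. Call $j$ *large* if $|A_j|>w/\ell^4$. At most a $4\ell^5/K$ fraction of the copies are large. Let $H$ consist of the large members of $C'$. Then $|H|\le\lambda$, except with probability $(4e/\ell)^\lambda=o(1/K)$.

Set $E_k=\emptyset$ if $j_k$ is large, and $E_k=A_{j_k}$ otherwise. Let $U'$ count the elements of $A$ that lie in exactly one $E_k$. It bounds the contribution of $A$ to $U_H$. The $E_k$ are independent and identically distributed, so

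$$\mathbb EU'\le w\max_{0\le p\le1}(K-1)p(1-p)^{K-2}=(1/e+o(1))w.$$

Replacing $E_k$ by $E_k'$ changes $U'$ by at most $|E_k|+|E'_k|$. So the $k$th increment of the Doob martingale of $U'$ has absolute value at most $|E_k|+\mathbb E|E_k|\le2w/\ell^4$. The conditional variances sum to at most

$$4K\,\mathbb E|E_1|^2\le4K\cdot\frac w{\ell^4}\cdot\frac{4\ell w}K=\frac{16w^2}{\ell^3}.$$

Freedman's inequality gives $\Pr(U'\ge\mathbb EU'+w/\sqrt\ell)\le e^{-\ell^2/34}=o(1/K)$. ∎

### 4.4. From Divergence to Tracing

*Proof of Proposition 4.1.* Take a scheme with load $w$ and error at most $\delta$. Let $\omega$ denote all its randomness, including the tracer's. Choose a uniformly random $K$-set $C$ and a uniformly random $i\in C$, and put $C'=C\setminus\{i\}$. Let $C$ run the attack with $a=\max\{3-r,0\}$.

The attack treats keys independently, so $Y$ can be sampled in advance. The tracer's output is then a function of $(\omega,Y)$. It equals $i$ with probability at least $(1-\delta)/K$.

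Let $\nu$ be a law for $Y$ that depends only on $(\omega,C')$. If $Y$ is drawn from $\nu$, then given $(\omega,C',Y)$ the copy $i$ is uniform outside $C'$. The output then equals $i$ with probability at most $1/(N-K+1)$.

Suppose that $\ln R_s(\mu,\nu)\le s\Gamma$ outside a set of triples $(\omega,C',i)$ of probability at most $(1-\delta)/(2K)$. Hölder's inequality on the remaining triples gives

$$\frac{1-\delta}{2K}\le e^{s\Gamma/(1+s)}(N-K+1)^{-s/(1+s)}.$$

Equivalently,

$$\Gamma\ge\ln(N-K+1)-\Big(1+\frac1s\Big)\ln\frac{2K}{1-\delta}.\tag{2}$$

For part 1 we have $\gamma=0$. Take $s=1$ and $\nu=\nu_\emptyset$. Lemma 4.3 allows $\Gamma=O(w/K^2)$, and (2) gives the claim.

For part 2 take $s=\ell^{-2}$ and $\lambda=\lceil\ell^6\rceil$. Let $\nu$ be the uniform mixture of the laws $\nu_H$ over all $H\subseteq C'$ with $|H|\le\lambda$. There are at most $K^\lambda$ such sets, so $R_s(\mu,\nu)\le K^{s\lambda}R_s(\mu,\nu_H)$ for each of them.

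Moreover, $(3K)^s-1=(1+o(1))s\ell$ and $(3\lambda)^s-1=o(s\ell)$. Lemmas 4.3 and 4.4 therefore allow

$$\Gamma=\Big(\big(\tfrac2e+o(1)\big)a\ell+O(1)\Big)\frac w{K^2}+\lambda\ell .$$

The term $\lambda\ell$ is $O(\ell^7)$, and the last term of (2) is $O(\ell^3)$. Both are $o(\ln N)$, so (2) gives the claim. ∎

## 5. Below Three Passes - Turning the Saved Pass into Evidence

**Proposition 5.1.** *Fix $\delta\in(0,1)$, and let $x=\min\{K,\ \ln N/\ln K\}\to\infty$. Uniformly over $2\le r<3$,*

$$W\le(1+o(1))\,\frac e{2(3-r)}\cdot\frac{K^2\ln N}{\ln x}.$$

For fixed $r<3$, this improves the order of (1) whenever $K\to\infty$ and $N$ is superpolynomial in $K$.

The host can hide its forced positives among many voluntary ones, given on fingerprints that three or more colluders hold. To discard the voluntary ones, the tracer needs to know the fingerprints of most colluders. We make these cheap to guess. Most copies take their fingerprints from a pool of only $K^3$ classes, while a few secret *targets* receive individual fingerprints. The host cannot tell which of its copies are targets.

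Two evasions remain. The host may concentrate its probes on a few copies, hoping that none is a target. It may also add noise on fingerprints held by one colluder. A vanishing share of the load handles both.

### 5.1. Construction

Fix a small $\eta>0$, and put

$$a=3-r,\qquad\xi=\ln x,\qquad\rho=\xi^4/x,\qquad\Lambda=(1+2\eta)\ln N,$$

$$n=\frac{\Lambda}{\ln(1/(4e\rho))}=(1+o(1))\frac\Lambda\xi,\qquad u=(1+5\eta)\frac{eK^2n}{2a}.$$

Give every copy an independent uniform *class* in $[K^3]$. There are 22 types of fingerprints, with the following parameters.

| Type $b$ | Targets $T_b$ | Load share $u_b$ | Bias $p_b$ | $\kappa_b$ | $n_b$ |
|---|---|---|---|---|---|
| $*$ | each copy independently with probability $\rho$ | $u$ | $1/K$ | $4\rho K$ | $n$ |
| $1,\dots,20$ | each copy independently joins one of $T_1,\dots,T_{20}$, uniformly | $u/\xi$ | $1/K$ | $K/e^2$ | $\Lambda$ |
| $0$ | all copies | $u/\xi$ | $e^{-x-1}/(2K)$ | $2K$ | $\Lambda/x$ |

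For large $x$, every row satisfies

$$e\kappa_bp_b=e^{-\Lambda/n_b}\le1/e.\tag{3}$$

**Embedding.** Let $m_0=\sum_bu_b/p_b$ and $m=\lceil m_0\rceil$. Independently for each $t\le m$:

1. Draw a type $B_t$, equal to $b$ with probability $\pi_b=u_b/(p_bm_0)$.
2. *Select* each class, and each copy in $T_{B_t}$, independently with probability $p_{B_t}$.
3. Let $S_t$ consist of the selected copies in $T_{B_t}$, together with the copies outside $T_{B_t}$ whose class is selected.

**Verification.** Submit the keys in order. For a type $b$ and a set $L$ of at most $K$ classes, let

$$D=\{t:\ B_t=b,\ Y_t=1,\ \text{at most one class of }L\text{ is selected in round }t\}.$$

For $i\in T_b$, let $c_i=\#\{t\in D:i\in S_t\}$. Give $i$ the score

$$\sigma_i=\begin{cases}c_i/n_b&\text{if }c_i\ge\max\{n_b,\ |D|/\kappa_b\},\\0&\text{otherwise.}\end{cases}$$

Choose the pair $(b,L)$ with the largest total score. Name a copy at random with probability proportional to its score for that pair, or arbitrarily if all scores vanish.

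### 5.2. Security Analysis

Below, "with high probability" means with probability $1-o(1)$, uniformly over $r$ and over hosts. Implied constants may depend on $\eta$. We repeatedly use $K\ge x$ and $\ln N\ge x\ell$.

**Lemma 5.2.** *With high probability, for every pair $(b,L)$ the innocent copies have total score at most $4K/(\eta x)$.*

*Proof.* Fix $(b,L)$. Condition on everything except the selections of the innocent targets. This determines $D$. The counts $c_i$ of the innocent targets are then independent with law $\mathrm{Bin}(|D|,p_b)$.

For an integer $c\ge\max\{n_b,|D|/\kappa_b\}$, (3) gives

$$\Pr(c_i=c)\le(e|D|p_b/c)^c\le e^{-\Lambda c/n_b}.$$

Therefore

$$\mathbb E\,N^{\eta\sigma_i}\le1+\sum_{c\ge n_b}N^{-(1+\eta)c/n_b}\le1+3/N,$$

because the series has ratio at most $e^{-1/2}$ by (3). By independence and Markov's inequality, the innocent total exceeds $4K/(\eta x)$ with probability at most $e^3N^{-4K/x}\le e^3K^{-4K}$. A union bound over the at most $22(K^3+1)^K$ pairs finishes the proof. ∎

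**Lemma 5.3.** *Against a host of overhead at most $r$, with high probability some pair $(b,L)$ has total score at least $\xi K/x$.*

*Proof.* **Step 1: what the host knows.** The colluders have distinct classes except with probability $1/K$. Condition on such an assignment of classes.

In a round of type $b$, each colluder now lies in $S_t$ independently with probability $p_b$, whether or not it is a target. Let $\mathcal V=(S_t\cap C,P_t,Y_t)_{t\le m}$. Then the target sets are independent of the pair $(\mathcal V,(B_t)_t)$.

Given $\mathcal V$, the types $B_t$ are independent. If $|S_t\cap C|=z$, the conditional probability of type $b$ is proportional to $u_bp_b^{z-1}(1-p_b)^{|C|-z}$. For large $x$ this has two consequences.

* If $z=1$, type $0$ has probability at least $u_0/\sum_bu_b\ge1/(2\xi)$.
* If $z=2$, type $*$ has probability $1-o(1)$, and each of the types $1,\dots,20$ has probability at least $1/(2\xi)$.

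Let $g$ be the number of positive rounds with $|S_t\cap C|=1$. For $i\in C$, let $h_i$ be the number of positive rounds with $|S_t\cap C|=2$ and $i\in S_t$. These counts are functions of $\mathcal V$.

**Step 2: a large $g$ exposes the host.** Suppose $g\ge g_0:=4\xi\kappa_0n_0=8\xi K\Lambda/x$. By Step 1, with high probability there are at least $\kappa_0n_0$ positive rounds of type $0$.

These rounds form the set $D$ of the pair $(0,\emptyset)$, so the score threshold is $|D|/(2K)$. Every positive round has a colluder in $S_t$, so $\sum_{i\in C}c_i\ge|D|$. Colluders below the threshold contribute at most $|D|/2$ to this sum. The total score is thus at least $|D|/(2n_0)\ge K$, which suffices.

From now on suppose $g<g_0$. Since $g_0=O(\xi^2Kn/x)$, we have $g=o(Kn)$, and $g\le\kappa_bn_b/4$ for all $b\neq0$.

**Step 3: guessing the classes correctly.** With high probability, $|C\cap T_b|\le\kappa_b/2$ for every $b\ne0$. This follows from Chernoff bounds, because $1/20<1/(2e^2)$ and $\rho K\to\infty$.

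For $b\ne0$, take $L$ to be the set of classes of $C\setminus T_b$. Each round of $D$ either is counted by $g$ or has a member of $C\cap T_b$ in $S_t$. Hence $\sum_{i\in C\cap T_b}c_i\ge|D|-g$.

If $|D|>\kappa_bn_b$, then $g\le|D|/4$, and the colluders below the threshold contribute at most $|D|/2$. The total score is then at least $|D|/(4n_b)\ge\kappa_b/4$. If instead $|D|\le\kappa_bn_b$, the threshold is $n_b$. In both cases,

$$\text{total score of }(b,L)\ \ge\ \min\Big\{\frac{\kappa_b}4,\ \sum_{i\in C\cap T_b:\ c_i\ge n_b}\frac{c_i}{n_b}\Big\}.\tag{4}$$

For large $x$ we have $\kappa_b/4\ge\xi K/x$, so it remains to bound the sum for some $b$. Note that for $i\in C\cap T_b$, every round of type $b$ counted by $h_i$ is also counted by $c_i$.

**Step 4: the budget forces positives.** Let $F$ count the rounds with $S_t\cap C=P_t$ and $|P_t|\le2$. All these rounds are positive. Given the past and a probe set of size $j\in\{1,2\}$, the round is counted with probability at least

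$$\pi_*K^{-j}(1-1/K)^{K-1}\ \ge\ (3-j)\,\frac{\pi_*}{eK^2}.$$

The right side is also a valid lower bound for $j\ge3$, where it is nonpositive. By the overhead constraint, the conditional probabilities sum to at least

$$\frac{am\pi_*}{eK^2}\ge\frac{au}{eK}=(1+5\eta)\frac{Kn}2.$$

So with high probability $F\ge(1+4\eta)Kn/2$. It follows that

$$\sum_{i\in C}h_i\ge2(F-g)\ge(1+3\eta)Kn.$$

Call a colluder *heavy* if $h_i\ge4\xi\Lambda$, and *medium* if $(1+\eta)n\le h_i<4\xi\Lambda$. The other colluders contribute less than $(1+\eta)Kn$ to the sum. So the heavy colluders or the medium colluders contribute at least $\eta Kn$.

**Step 5: the heavy case.** For some $b\in\{1,\dots,20\}$, the heavy members of $T_b$ contribute at least $\eta Kn/20$. Condition on $\mathcal V$ and the target sets. For each such member, $c_i$ dominates $\mathrm{Bin}(h_i,1/(2\xi))$ by Step 1.

Hence $c_i\ge h_i/(4\xi)\ge n_b$ for all of them, except with probability $Ke^{-\Lambda/4}=o(1)$. The sum in (4) is then at least $\eta Kn/(80\xi\Lambda)=\Omega(K/\xi^2)$. This exceeds $\xi K/x$ for large $x$.

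**Step 6: the medium case.** There are at least $\eta Kn/(4\xi\Lambda)=\Omega(K/\xi^2)$ medium colluders. The set $T_*$ is independent of $\mathcal V$. So with high probability it contains $\Omega(\rho K/\xi^2)=\Omega(\xi^2K/x)$ of them, since this quantity tends to infinity.

Condition again on $\mathcal V$ and the target sets. For each medium member of $T_*$, the count $c_i$ dominates $\mathrm{Bin}(h_i,1-o(1))$. Hence $c_i\ge n$ for all of them, except with probability $Ke^{-\Omega(n)}$. This is $o(1)$ because $n=\Omega(x\ell/\xi)$. The sum in (4) for $b=*$ is then $\Omega(\xi^2K/x)$, which exceeds $\xi K/x$ for large $x$. ∎

*Proof of Proposition 5.1.* By Lemmas 5.2 and 5.3, with high probability the innocent copies hold at most a $4/(\eta\xi)=o(1)$ fraction of the score of the chosen pair. So the tracer names a colluder with high probability.

The number of fingerprints in a given copy is binomial with mean $(1+o(1))u$, and $u/\ln N\to\infty$. With high probability, all $N$ of these numbers are at most $(1+\eta)u$. If they are not, embed nothing and count the outcome as an error.

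The resulting scheme has error $o(1)$ and load at most

$$(1+\eta)(1+2\eta)(1+5\eta)(1+o(1))\,\frac{eK^2\ln N}{2a\xi}.$$

Since $\eta>0$ was arbitrary, the proposition follows. ∎

*Proof of Theorem 1.1.* Part 1 is Proposition 3.1. When $\ln N\ge K$, we have $K/\ell\le x\le K$, so $\ln x=(1+o(1))\ln K$. Propositions 4.1 and 5.1 then give part 2. In part 3, the lower bound is Proposition 4.1. The upper bound is Proposition 5.1 when $(3-r)\ln K\ge1$, and (1) otherwise. ∎

## 6. Alternative Views

**One could count audits instead of load.** The logarithmic saving then disappears. In Section 4, take $a=1$ and $s=1$, and set $q_t=K^{-2}$ whenever $z_t=1$. By the proof of Lemma 4.3, every round contributes $O(K^{-2})$ to $\ln R_1$. So (2) gives $m=\Omega(K^2\ln N)$ already at $r=2$, for fixed $\delta$, large $K$ and $N\ge K^3$. Our schemes also use many keys in total: $Nv$ in Section 3, and $O(Ke^xu)=N^{o(1)}/(3-r)$ in Section 5.

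**The threat model is idealized.** Real copies can disagree on ordinary queries and can forget fingerprints. A host can also fine-tune or merge weights. Our upper bounds do not cover these effects. Our lower bounds use a host that runs up to six copies on a key, so they do not cover a hard cap of two or three passes on every query.

**The results are asymptotic.** We claim no practical gain for $K$ near ten, and the tracer of Section 5 searches through $e^{O(K\ln K)}$ sets of classes. The error is fixed while $K$ grows. We make no claim of optimality when $\delta\to0$ with $K$ fixed.

**Smaller populations remain open.** For fixed $2\le r<3$, Propositions 4.1 and 5.1 agree up to a constant factor whenever $\ln N\ge K^\epsilon$ for a fixed $\epsilon>0$. For $\ln^8K\le\ln N\le K^{o(1)}$, they leave a gap of order $\ln K/\ln\ln N$.

## 7. Conclusion

In the black-box model studied here, the cost of inference protects the platform fully only while the host averages fewer than two passes per query. At two passes, a large coalition in a much larger population already forces a load that is nearly quadratic in its size. Between two and three passes, the platform can save a factor of order $\ln K$ over Tardos codes, and the optimal constant is $e/(2(3-r))$. From three passes on, further computation changes the required load by at most a constant factor. A platform that relies on coalitions being small therefore needs another reason for it, such as collateral charged for each copy.
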